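# Rigidity and an Intrinsic Error Floor for Certified Models of Generic Stable Nonlinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and King's $H_\infty$ bound for Koopman-based model reduction contains a term that does not decrease with the reduced order. We determine how much of such a term is intrinsic. We consider systems with amplitude-bounded inputs and a compact robustly invariant set on which the unforced dynamics are exponentially stable. To each we attach a number $\Delta$, the output mismatch per unit input that an infinitesimal residual in the state equation can cause.

For a $C^1$-generic non-affine input term we prove a rigidity theorem: every state-space model with induced $L^2$ error below $\Delta/4$ determines the state of the system exactly. No continuous model of lower order reaches this accuracy, however small the neglected Hankel singular values are. Generically, neither does any member of a prescribed countable union of Lipschitz finite-parameter families, while polynomial models reach every accuracy above $\Delta$. If the output map has nonzero derivative at the origin, a generic system has arbitrarily accurate bounded-state polynomial models if and only if it is contracting.

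For individual systems, including control-affine ones, a condition on the Taylor coefficients up to second order gives explicit floors from a reachable switching threshold or a reachable nondegenerate limit cycle. In an analytic example with an arbitrarily small Hankel tail, no continuous model of lower order improves on the zero model by one percent.

## I. Introduction

### A. Linear Certification and the Order-Independent Term

For a stable linear time-invariant (LTI) system, the Hankel singular values $\nu_i$ decide which states may be discarded. The best error at order $r$ lies between $\nu_{r+1}$ and $2\sum_{i>r}\nu_i$ [2], [3].

Brown and King [1] carry this calculus over to nonlinear systems whose unforced dynamics have an exact finite Koopman lift $\varphi$. They write the forced system as

$$\tfrac{d}{dt}\varphi(x)=A\varphi(x)+Bv(x,u),\qquad y=C\varphi(x),\qquad |v(x,u)|=|u|. \tag{1}$$

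They then truncate the LTI system $G^L=(A,B,C)$ and prove that the induced error is at most

$$2\|G^L\|_{H_\infty}+2\sum_{i>r}\nu_i. \tag{2}$$

The first term accounts for evaluating $v$ at the wrong state. It does not depend on $r$, and even the zero model satisfies (2). Is this term a defect of one method, or is there an error that no method can remove?

### B. The Incremental Lineage: Bounds under Contraction

Balancing by energy functions [4] can now be computed by scalable Taylor methods [5], but the energy functions do not themselves provide an induced-gain error bound. The tail bounds of Besselink et al. [6], Kawano [7] and Redmann [8] rest on incremental Lyapunov inequalities and odd symmetry. Infinite-horizon approximation theorems similarly assume fading memory [9] or incremental stability [10]. These hypotheses, like contraction [11], restrict how trajectories driven by the same input can separate. Stability of the unforced system, which is what [1] assumes, allows such trajectories to separate permanently.

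### C. Known Obstructions

Existing impossibility results mostly concern a particular model format. Heeg and Worthmann [12] and Shang et al. [13] show that exact LTI lifts impose strong structure on the system. Pola, Girard and Tabuada [14] show by example that an unstable system need not have a countable approximate abstraction. None of these excludes a small nonlinear model or a large neural one. The uniqueness theorems for minimal realizations [15], [16] do cover nonlinear models, but require the error to be zero.

**Table I. What is known about a model from its error, and conversely**

| Work | Models covered | Conclusion |
|---|---|---|
| [6]–[8] | Incremental balanced truncations | Upper bounds by a tail sum |
| [1] | Truncated calibrated lifts | Upper bound (2) |
| [12]–[14] | Exact LTI lifts, countable abstractions | Obstructions within the format |
| [15], [16] | Minimal nonlinear realizations | Zero error forces isomorphism |
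| This work | All state-space models | Generically, error below $\Delta/4$ forces exact recovery of the state |

### D. The Contribution: An Intrinsic Floor

We fix the unforced dynamics and the output, so that any Koopman closure is preserved, and let the input term vary. The assumptions are in Definition 1, and "generic" refers to the $C^1$ topology on input terms that need not be affine. The mismatch gain $\Delta$ vanishes for contracting systems and is at most $2\|G^L\|_{H_\infty}$ under (1).

1. **Rigidity (Theorem 1).** For a generic system, every model with error below $\Delta/4$ contains an exact copy of the system. A continuous model of this accuracy needs all $n$ states.
2. **Necessity of the extra term (Corollary 1).** At every $C^2$ system, any reduction bound that is upper semicontinuous in the input term is at least $\Delta/4$ at every order $r<n$.
3. **Parametric surrogates (Theorem 2).** In a prescribed universal parametric class, with no limit on model size, the best error generically lies in $[\Delta/4,\Delta]$. If $Dh(0)\ne0$ for the output map $h$, it generically vanishes exactly for contracting systems.
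4. **Explicit floors (Theorem 3).** Under an algebraic irreducibility condition, a reachable threshold or nondegenerate limit cycle gives a floor that can be read from the response to one constant input.

Several ideas are borrowed. Passing from distinguishability to a state map is Nerode's argument [17], used here much as expansivity is used in shadowing theory [18]. Pseudo-orbits of control systems are treated in [19]. Our perturbation is in the spirit of Nash's corrugations [20] and plays the role of Franks' lemma [21].

## II. Background and Notation

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$ for the $L^2$ norm on the time interval at hand. An *input* is a measurable map $u:[0,T]\to U$, where $U$ is the closed unit ball of $\mathbb R^p$ and $T<\infty$ is arbitrary. Curves are absolutely continuous. The letter $L$ denotes constants that depend on the system and may change from line to line.

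**Definition 1 (Systems).** Let $X\subset\mathbb R^n$ be compact with $0$ in its interior, and let $K$ be a closed ball containing $X$ in its interior. Fix $C^2$ maps $f_0$ and $h$ that vanish at $0$. Assume that $A_0=Df_0(0)$ is Hurwitz and that every solution of $\dot x=f_0(x)$ starting in $X$ tends to $0$. The system $G$ with input term $g$ is

$$\dot x=f(x,u)=f_0(x)+g(x,u),\qquad y=h(x),\qquad x(0)=0.$$

Let $\mathcal G$ be the set of $g\in C^1(K\times U,\mathbb R^n)$ with $g(x,0)=0$ for which $X$ is *robustly invariant*. This means that, for some $\eta_0>0$ and every input, no curve with $|\dot x-f(x,u)|\le\eta_0$ leaves $X$.

Robust invariance holds if $f$ points strictly inward along a smooth boundary of $X$. The set $\mathcal G$ is open in a Banach space, and its $C^2$ elements are dense. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal G$. No Koopman closure is assumed.

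We write $\phi^u(a)$ and $y_a$ for the final state and the output obtained from the initial state $a$. The points $\phi^u(0)$ are *reachable*. The system is *contracting* if, for some $\tau$, the supremum of $|D\phi^u(a)|$ over reachable $a$ and inputs of duration $\tau$ is less than one.

**Definition 2 (Models).** A *model* $\hat G$ is any deterministic, causal, time-invariant system with a fixed initial state. Its state $z$ may lie in any set. Its output $\hat y$ after a given time depends only on the state at that time and the subsequent input.

- The *error* $\|G-\hat G\|_{\mathcal U}$ is the least $\varepsilon$ such that $\|y-\hat y\|\le\varepsilon\|u\|$ for all inputs. This is the restricted induced gain of [1] for inputs with values in $U$.
- The model is *exact* if there is a map $\pi$ with $x(t)=\pi(z(t))$ for all inputs and times.
- The model has *order $r$* if $z\in\mathbb R^r$ and $z(T)$ depends continuously on $T$ and on $u\in L^1$.

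The infimum of the error over models of order $r$ is denoted $\mathcal E_r(g)$.

**Definition 3 (Mismatch gain).** An *$\eta$-curve* for the input $u$ is a curve with

$$|\dot x-f(x,u)|\le\eta(|x|+|u|).$$

Let $\Delta_\eta$ be the least constant such that $\|h(x)-h(x')\|\le\Delta_\eta\|u\|$ for any two $\eta$-curves from $0$ with a common input. Set $\Delta(g)=\lim_{\eta\downarrow0}\Delta_\eta$.

## III. Results

### A. Preliminary Results: Mismatch and Rigidity

We first record what unforced stability implies. We then isolate a robust property that forces accurate models to be exact.

**Lemma 1 (Energy estimates).** There is $L$ such that the following holds for all small $\eta>0$. Let $x,x'$ be $\eta$-curves in $X$ with a common input on $[0,T]$ and outputs $y,y'$. Put $e=x-x'$ and $E=\|u\|^2$.

- (a) $\|x\|^2\le L(|x(0)|^2+E)$.
- (b) If $\eta\le\rho$ and $|e|\le\rho$ throughout, then $\|y-y'\|^2\le L\rho^2(1+E)$.
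- (c) If $|e|\ge|e(0)|\ge\eta$ throughout, then $T+\log(|e(T)|/|e(0)|)\le L(1+E)$.
- (d) If $x(0)=x'(0)=0$ and $E\le1$, then $\|y-y'\|^2\le L\eta^2E$.

*Proof.* *State energy.* By compactness, the unforced flow $\phi_t$ converges to $0$ at a uniform exponential rate on $X$. For large $\tau$, the function $V(x)=\int_0^\tau|\phi_t(x)|^2dt$ therefore satisfies

$$V\le L|x|^2,\qquad |DV|\le L|x|,\qquad DVf_0=|\phi_\tau(x)|^2-|x|^2\le-\tfrac12|x|^2.$$

Since $|g|\le L|u|$, we have $\dot V\le-\frac14|x|^2+L|u|^2$ along $\eta$-curves when $\eta$ is small. This proves (a).

*Differences.* Put $\mu=|x|^2+|x'|^2+|u|^2$. Then $\dot e=\bar Ae+d$, where $\bar A$ is the average of $D_xf$ on the segment from $x'$ to $x$, and $|d|^2\le6\eta^2\mu$. Solve $A_0^\top Q+QA_0=-3I$ and let $W=e^\top Qe$. The quantity $2e^\top Q\bar Ae$ is at most $-2|e|^2$ when $\mu$ is small, and is always at most $L|e|^2$. Hence

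$$\dot W\le-|e|^2+L\mu(|e|^2+\eta^2). \tag{3}$$

By (a), $\int\mu\le L(1+E)$, and $\int\mu\le LE$ for curves from $0$. Integrating (3) gives (b). Dividing by $W$ before integrating gives (c). Gronwall's inequality gives (d). ∎

**Lemma 2 (Upper bounds).**

- (a) $\Delta$ is finite and upper semicontinuous on $\mathcal G$.
- (b) If $(\hat f,\hat h)\to(f,h)$ in $C^1$, with $\hat f(0,0)=0$ and $\hat h(0)=0$, then the corresponding models satisfy $\limsup\|G-\hat G\|_{\mathcal U}\le\Delta(g)$.
- (c) If (1) holds with $A$ Hurwitz, $\varphi\in C^1$ and $\varphi(0)=0$, then $\Delta\le2\|G^L\|_{H_\infty}$.
- (d) The contracting systems form an open set, on which $\Delta=0$.

*Proof.* (a) Finiteness follows from Lemma 1(a). An $\eta$-curve of a sufficiently close system is a $2\eta$-curve of $G$, which gives semicontinuity.

(b) For any $\eta$, the model trajectories are eventually $\eta$-curves, and eventually $|\hat h(x)-h(x)|\le\eta|x|$. The error is then at most $\Delta_\eta+L\eta$.

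(c) An $\eta$-curve from $0$ has a residual $d$ with $\|d\|\le L\eta\|u\|$. It satisfies (1) with the added term $D\varphi(x)d$. Its output therefore has norm at most $(\|G^L\|_{H_\infty}+L\eta)\|u\|$.

(d) By uniform continuity, a bound $|D\phi^u(a)|\le\theta<1$ at duration $\tau$ holds on a $\sigma$-neighborhood of the reachable set, both for $g$ and for nearby input terms. Compare an $\eta$-curve $x'$ from $0$ with the true trajectory $x$, and let $e_k$ be their distance at time $k\tau$. While $e_k\le\sigma$,

$$e_{k+1}\le\theta e_k+L\int_{k\tau}^{(k+1)\tau}|d|\,dt.$$

For small $\eta$, induction gives $|x-x'|\le L\eta<\sigma$ at all times. Nearby systems thus have their reachable sets in this neighborhood, so they are contracting. Summing squares gives $\|x-x'\|\le L\|d\|\le L\eta\|u\|$, so $\Delta=0$. ∎

For two initial states and a common input, define the *surplus*

$$J_\gamma(a,b,u)=\|y_a-y_b\|^2-\gamma^2\|u\|^2.$$

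**Definition 4 (Separation and rigidity).** The system is *$\gamma$-separating* if $\sup_uJ_\gamma(a,b,u)=\infty$ for all $a\ne b$ in $X$.

It is *$\gamma$-rigid* if there are $\delta,c>0$, $\lambda>1$ and a finite library $\mathcal L$ of piecewise constant inputs such that, for all $a,b\in X$:

- (R1) if $|a-b|\le\delta$, some $u\in\mathcal L$ gives $|\phi^u(a)-\phi^u(b)|\ge\lambda|a-b|$;
- (R2) if $|a-b|\ge\delta$, some $u\in\mathcal L$ gives $J_\gamma(a,b,u)\ge c$ and $|\phi^u(a)-\phi^u(b)|\ge\lambda\delta$.

It is *rigid* if it is $\gamma$-rigid for some $\gamma>0$.

A $\gamma$-rigid system is $\gamma$-separating: apply (R1) until the distance reaches $\delta$, and then apply (R2) repeatedly.

We call a system *accessible* if some continuous family of inputs, indexed by a nonempty open subset of $\mathbb R^n$, takes $0$ to pairwise distinct states.

**Lemma 3 (Separation forces exactness).** If $G$ is $\gamma$-separating, then $\Delta\ge\gamma$ and every model with error at most $\gamma/2$ is exact. If $G$ is also accessible, no such model has order less than $n$.

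*Proof.* Suppose that inputs $u_a,u_b$ take a model of error $\varepsilon\le\gamma/2$ to the same state, and take $G$ to $a$ and $b$. Under a common continuation $u$, the two model outputs agree. Hence

$$\|y_a-y_b\|^2\le4\varepsilon^2\|u\|^2+2\varepsilon^2(\|u_a\|^2+\|u_b\|^2).$$

The surplus is bounded, so $a=b$. Thus $\pi$ is well defined.

If $G$ is accessible, an exact model of order $r$ gives a continuous injection of an open subset of $\mathbb R^n$ into $\mathbb R^r$. Invariance of domain forces $r\ge n$.

Finally, for every $\eta>0$, a nonzero constant input admits two $\eta$-curves from $0$ with distinct endpoints. Continuing them with a sufficiently large surplus shows that $\Delta_\eta\ge\gamma$. ∎

**Lemma 4 (Pointwise criteria).** The $\gamma$-rigid systems form an open set. A system is $\gamma$-rigid if both of the following hold.

- (E) For all $a\in X$ and $\xi\ne0$, some input gives $|D\phi^u(a)\xi|>|\xi|$.
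- (S) There is $\delta_0>0$ such that, for all $a\ne b$ in $X$, some input gives $J_\gamma>0$ and final distance greater than $\delta_0$.

A system is rigid if (E) holds and any two distinct states have different outputs under some input.

*Proof.* Differences of trajectories solve linear equations whose coefficients are averaged Jacobians. A small $C^1$ perturbation therefore changes $\phi^u(a)-\phi^u(b)$ by $o(1)|a-b|$, uniformly over $X$ and $\mathcal L$. It also changes the surplus uniformly little. This proves openness.

The inequalities in (E) and (S) are strict, so their inputs can be taken piecewise constant. Compactness of $X\times\{|\xi|=1\}$ and uniform differentiability turn (E) into (R1) for all small $\delta$. Take $\delta\le\delta_0$. Compactness of $\{|a-b|\ge\delta\}$ then turns (S) into (R2).

For the last assertion, follow a distinguishing input by inputs from (R1) until the distance exceeds $\delta$. This gives (S), and hence (R2), with $\gamma=0$. Since the library is finite, (R2) persists for small $\gamma>0$. ∎

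> **Key point.** In a rigid system, a suitable input turns any difference between states into a lasting difference between outputs. The size of the initial difference affects only how long this takes.

### B. Main Results Part 1: The Floor for Generic Systems

We now prove a generic converse to the inequality $\Delta\ge\gamma$ of Lemma 3. We (i) show that a small change of $g$ supplies small extra controls in every direction, (ii) extract one long excursion from the definition of $\Delta$, and (iii) use the extra controls to transfer half of its output mismatch to every pair of states.

A *$\beta$-assisted input* is an input $u$ together with a measurable family of affine vector fields $w_t$ satisfying $\|w_t\|_{C^1(K)}\le\beta$. Here the $C^1$ norm is $\sup|w|+\sup|Dw|$. It acts by

$$\dot x=f(x,u)+w_t(x).$$

We always take $\beta\le\eta_0$, so trajectories stay in $X$.

A *configuration* is either a pair $(a,b)$ of distinct points of $X$, or a point of $X$ with a nonzero tangent vector, $(a,\xi)$. Pairs move by the flow and tangent vectors by its derivative. The velocity that a field $w$ gives to a configuration is determined by

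$$\Lambda w=\Big(w(a),\frac{w(b)-w(a)}{|b-a|}\Big)\qquad\text{or}\qquad\Lambda w=\Big(w(a),\frac{Dw(a)\xi}{|\xi|}\Big).$$

We have $|\Lambda w|\le\|w\|_{C^1}$. Conversely, let $\omega$ be the unit vector along $b-a$ or $\xi$. The affine field $w(x)=d_0+d_1\omega^\top(x-a)$ satisfies

$$\Lambda w=(d_0,d_1),\qquad\|w\|_{C^1}\le L|(d_0,d_1)|, \tag{4}$$

with $L$ independent of the configuration.

**Lemma 5 (Corrugation of the input channel).** Let $g\in\mathcal G$ be $C^2$, let $\mathcal O$ be a neighborhood of $g$, and let $\kappa>0$. There are $\tilde g\in\mathcal O$ and $\beta>0$ with the following property. The motion of any configuration under a $\beta$-assisted input $(u,w)$ for $g$ on $[0,T]$ is a uniform limit of its motions under ordinary inputs $u^k$ for $\tilde g$, with

$$\limsup_k\|u^k\|^2\le\|u\|^2+\kappa T.$$

*Proof.* *Step 1: Construction.* Extend $g$ as a $C^2$ map, and let $Y_1,\dots,Y_N$ be a basis of the affine vector fields. Set

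$$\tilde g(x,u)=g(x,(1+\epsilon)u)+\epsilon\ell\sum_{j=1}^N\sin(ju_1/\ell)\,Y_j(x).$$

Then $\tilde g(x,0)=0$. Fix $\epsilon>0$ so small that $\tilde g\in\mathcal O$ for all $0<\ell\le1$.

*Step 2: Averaging.* The functions $1,s,\cos js,\sin js$, for $1\le j\le N$, are linearly independent on $[-\pi,\pi]$. By perturbing the uniform density, we can prescribe any sufficiently small trigonometric moments while keeping mean zero. Hence there is $c_0>0$ such that, for all $|c_j|\le c_0$ and all real $\vartheta$, some probability density $\varrho$ satisfies

$$\int s\varrho(s)\,ds=0,\qquad\int\sin(j\vartheta+js)\varrho(s)\,ds=c_j.$$

Given $u\in U$, take $\vartheta=u_1/((1+\epsilon)\ell)$ and $u'(s)=u/(1+\epsilon)+\ell s\mathbf e_1$. For small $\ell$, we have $u'(s)\in U$ and $\int|u'|^2\varrho\le|u|^2+\kappa$. The first-order Taylor terms of $g$ and $D_xg$ in $u$ average to zero. Therefore

$$\int\tilde g(\cdot,u'(s))\varrho(s)\,ds=g(\cdot,u)+\epsilon\ell\sum_jc_jY_j+o(\ell) \tag{5}$$

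in $C^1(K)$, uniformly in $u$ and the $c_j$.

*Step 3: Removing the remainder.* Fix $u$ and a configuration. Consider the vectors

$$\Lambda\Big(\int\tilde g(\cdot,u')\,dm(u')-g(\cdot,u)\Big),$$

where $m$ ranges over probability measures on $U$ with $\int|u'|^2dm\le|u|^2+\kappa$. They form a compact convex subset of $\mathbb R^{2n}$. By (4) and (5), its support function is at least $c_1\epsilon\ell-o(\ell)$ in every unit direction, with $c_1>0$. This estimate is uniform in $u$ and the configuration. For small $\ell$, the set therefore contains the ball of radius $\beta=c_1\epsilon\ell/2$.

*Step 4: Relaxation.* Consider the differential inclusion describing configuration motions for $\tilde g$ under $u'\in U$. Append a scalar whose rate may be any number in $[|u'|^2,1+\kappa]$. By Step 3, the assisted motion, with appended rate $|u|^2+\kappa$, solves the convexified inclusion.

The Filippov–Ważewski theorem [22] states that, for a locally Lipschitz inclusion with compact values, each solution of the convexified inclusion on a finite interval is a uniform limit of ordinary solutions with the same initial value. It applies because the vector fields are $C^2$. Filippov's selection lemma supplies the inputs $u^k$, and the appended scalar bounds their energy. ∎

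**Lemma 6 (Assisted steering).** Fix $\beta>0$.

- (a) Let $R$ be the set of endpoints of curves from $0$ with $|\dot x-f(x,u)|\le\beta/2$. There is $T_0$ such that every point of $R$ is reached from $0$ by a $\beta$-assisted input of duration at most $T_0$.
- (b) For each configuration there are $T_1$ and $q\ne0$ such that it can be moved to every configuration near $(0,q)$ in time $T_1$, by a $\beta$-assisted input with $u=0$.

*Proof.* (a) By waiting at $0$, we may assume that the curves last at least one time unit. Add a displacement that grows linearly from $0$ to $\zeta$ over the last unit. The residual stays below $\beta$ for $|\zeta|\le\sigma$, where $\sigma>0$ does not depend on the curve. Finitely many $\sigma$-balls centered in $R$ cover the bounded set $R$, which gives $T_0$.

(b) Zero input brings the first point near $0$, and small constant fields then bring it exactly to $0$. The second component is now nonzero, because flows are injective with invertible derivatives. Let $(0,q)$ be the configuration after one more unit of free motion. By (4), all sufficiently small linear displacements of this last motion are $\beta$-assisted. ∎

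**Lemma 7 (A long excursion).** Let $0<\gamma<\Delta(g)$. There are $\kappa,\rho>0$ with the following property. For every $\beta>0$, there are points $b_k\to0$ and $\beta$-assisted inputs $(u^k,w^k)$ of durations $T_k$ under which the trajectories from $0$ and $b_k$ end at distance at least $\rho$, and

$$\|y_0-y_{b_k}\|^2-\gamma^2\|u^k\|^2-\kappa T_k\longrightarrow\infty. \tag{6}$$

*Proof.* Fix $\gamma<\gamma_1<\Delta$. With $L$ from Lemma 1, choose $\rho$ so that $L\rho^2\le\gamma_1^2/2$, and set $\kappa=(\gamma_1^2-\gamma^2)/L$. Let $\delta>0$ be small and put $\eta=\delta^2$.

Since $\Delta_\eta>\gamma_1$, there are two $\eta$-curves $x,x'$ from $0$ for which $J([0,T])>0$, where

$$J(I)=\int_I\big(|y-y'|^2-\gamma_1^2|u|^2\big)dt.$$

Write $E(I)$ for the input energy on $I$, and $e=x-x'$.

*Step 1: The curves separate.* On an interval where $|e|\le\rho$, Lemma 1(b) gives

$$J(I)\le\tfrac12\gamma_1^2(1-E(I)). \tag{7}$$

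If $|e|\le\rho$ on all of $[0,T]$, then (7) forces total energy below one. Lemma 1(d) then gives $J([0,T])\le0$ for small $\eta$, a contradiction. So $|e|$ exceeds $\rho$ somewhere.

*Step 2: Selecting an excursion.* Consider the finitely many components of $\{|e|>\delta\}$ on which $|e|$ reaches $\rho$. In each, call the interval from the left endpoint to the last time with $|e|\ge\rho$ an excursion.

If there are $M\ge1$ excursions, their complement consists of at most $2M$ intervals, each satisfying (7). Some excursion $I$ therefore has $J(I)\ge-\gamma_1^2$. Lemma 1(c) gives $|I|+\log(\rho/\delta)\le L(1+E(I))$. Consequently,

$$\int_I\big(|y-y'|^2-\gamma^2|u|^2\big)dt-\kappa|I|\ge\kappa\log(\rho/\delta)-2\gamma_1^2. \tag{8}$$

On $I$, the residuals are $O(\delta^2)$ and the distance is at least $\delta$. By (4), a single affine field of norm $O(\delta)$ produces both residuals. The excursion is thus $\beta$-assisted for small $\delta$.

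*Step 3: Connecting it to the origin.* The initial point of $x|_I$ belongs to $R$. Prepend the assisted input from Lemma 6(a), and run the second point backward along it. By Gronwall's inequality, that point stays within $e^{LT_0}\delta$ of the first, so it comes from some $b$ with $|b|\le e^{LT_0}\delta$. The prefix lowers the left side of (8) by at most $(\gamma^2+\kappa)T_0$. Since $T_0$ does not depend on $\delta$, letting $\delta\to0$ proves (6). ∎

**Proposition 1 (Approximation by rigid systems).** Let $g\in\mathcal G$ be $C^2$.

- (a) If $0<\gamma<\Delta(g)$, then $g$ is a limit of $(\gamma/2)$-rigid systems.
- (b) If $Dh(0)\ne0$ and $g$ is not contracting, then $g$ is a limit of rigid systems.

*Proof.* For (a), take $\kappa,\rho$ from Lemma 7. Apply Lemma 5 in an arbitrary neighborhood of $g$, with $\kappa/\gamma^2$ in place of $\kappa$, to obtain $\tilde g$ and $\beta$. Then take the sequences of Lemma 7 for this $\beta$, and let $\Phi_k$ be the assisted endpoint maps. We verify (E) and (S) for $\tilde g$.

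*Step 1: Expansion.* Some point $a_k$ of the segment $[0,b_k]$ and some unit vector $\omega_k$ satisfy

$$|D\Phi_k(a_k)\omega_k|\ge\rho/|b_k|\to\infty.$$

By Lemma 6(b), a given $(a,\xi)$ can be moved to either of $(a_k,q\pm\sigma\omega_k)$, for a fixed $\sigma>0$ and all large $k$. For one of the two signs, $\Phi_k$ then produces a tangent vector of length at least $\sigma|D\Phi_k(a_k)\omega_k|$. This exceeds $|\xi|$ for large $k$. Lemma 5 gives (E) for $\tilde g$.

*Step 2: Surplus.* By Lemma 6(b), a given pair $a\ne b$ can be moved to either $(0,q)$ or $(b_k,q)$ for large $k$, in a fixed time and with $u=0$. Now apply the $k$th assisted input. By the triangle inequality, one of $\|y_0-y_q\|$ and $\|y_{b_k}-y_q\|$ is at least $\frac12\|y_0-y_{b_k}\|$. Make the corresponding choice. By (6), for large $k$ the function

$$F(t)=\int_0^t\Big(|y_a-y_b|^2-\frac{\gamma^2}4|u|^2-\frac\kappa4\Big)ds$$

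is positive at the end of the concatenated motion.

Stop at a time $t^*>0$ where $F$ is maximal. There $|y_a-y_b|^2\ge\kappa/4$, since otherwise $F$ would be strictly decreasing just before $t^*$. Because $h$ is Lipschitz, the two states are then at distance at least $2\delta_0$, where $\delta_0>0$ does not depend on $a,b$.

Lemma 5 gives ordinary inputs for $\tilde g$ with $\liminf J_{\gamma/2}\ge F(t^*)>0$ and final distance eventually above $\delta_0$. This is (S), and Lemma 4 proves (a).

*Step 3: The noncontracting case.* Take any $\tilde g,\beta$ from Lemma 5. For every $\tau$, some trajectory $x(t)$ of duration $\tau$ from a reachable point $a$ has $|D\phi^u(a)|\ge\frac12$. The field $w_t(x)=\beta'(x-x(t))$ is admissible for a fixed small $\beta'>0$. It preserves this trajectory and multiplies the derivative by $e^{\beta'\tau}$.

Prepend the input from Lemma 6(a), whose derivative has an inverse of norm at most $e^{LT_0}$. Letting $\tau\to\infty$ gives assisted maps with $|D\Phi_k(0)|\to\infty$, and Step 1 yields (E). Since $h$ is not constant near $0$, Lemma 6(b) moves any pair to one with different outputs. Lemmas 5 and 4 now prove (b). ∎

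**Theorem 1 (Generic rigidity).** A generic $g\in\mathcal G$ is $\gamma$-rigid for every $0<\gamma<\Delta(g)/2$. Every model of it with error less than $\Delta(g)/4$ is exact, and

$$\mathcal E_r(g)\ge\Delta(g)/4\qquad\text{for all }r<n.$$

*Proof.* Let $\mathcal S_\gamma$ be the set of $\gamma$-rigid systems. For rationals $0<\gamma<\gamma'$, the set $\mathcal S_\gamma\cup\{\Delta<2\gamma'\}$ is open by Lemmas 2 and 4. It is dense by Proposition 1(a). On the intersection of these sets, the first assertion holds.

The condition that the vectors $g(0,u)$, $u\in U$, span $\mathbb R^n$ is open. It is also dense, as one sees by adding bump functions of $u$ at $n$ distinct nonzero points. Under this condition, apply in succession $n$ constant inputs with independent velocities at $0$, for times $t_1,\dots,t_n$. The endpoint map has an invertible derivative at $t=0$, so it is injective for small positive times. Accessibility is thus generic, and Lemma 3 completes the proof. ∎

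**Corollary 1 (The order-independent term is necessary).** For every $C^2$ element $g\in\mathcal G$ and every $r<n$,

$$\limsup_{\tilde g\to g}\mathcal E_r(\tilde g)\ge\Delta(g)/4.$$

Hence any bound $\mathcal B_r\ge\mathcal E_r$ that is valid near $g$ and upper semicontinuous at $g$ satisfies $\mathcal B_r(g)\ge\Delta(g)/4$. If $\mathcal E_r(g)=0$, the limit superior is also at most $\Delta(g)$.

*Proof.* For $0<\gamma<\Delta(g)/2$, the open set $\mathcal S_\gamma$ accumulates at $g$. Accessible systems are dense, so Lemma 3 gives the lower bound. For the upper bound, use $\mathcal E_r(\tilde g)\le\mathcal E_r(g)+\|G-\tilde G\|_{\mathcal U}$ and Lemma 2(b). ∎

**Remark 1.** Appending stable states that affect neither the other states nor the output cannot decrease $\Delta$, and those states can be deleted at no cost. If the enlarged system satisfies the hypotheses of Corollary 1, an arbitrarily weak coupling makes all of them indispensable at any prescribed accuracy below $\Delta/4$.

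The corollary also covers every bound computed from the matrices $(A,B,C)$ of [1] alone. Their gain cage has a strict margin, so the same matrices serve for all nearby $g$.

We next remove the limit on model order and ask only that models be described by finitely many numbers.

**Definition 5 (Parametric classes).** A *Lipschitz family* is a set of models $\hat G_\theta$, with $\theta$ in a bounded subset of some $\mathbb R^k$, such that for some $L$ and all inputs of duration $T$,

$$\|\hat y_\theta-\hat y_{\theta'}\|\le Le^{LT}|\theta-\theta'|.$$

A *parametric class* is a countable union of Lipschitz families. It is *universal* if, for every $g\in\mathcal G$, it contains a sequence of models as in Lemma 2(b).

For example, take countably many architectures $\dot z=F(z,u,\theta)$, $\hat y=H(z,u,\theta)$, $z(0)=0$, with $F,H$ locally Lipschitz. Their members with bounded reachable sets form a parametric class: sort them by integer bounds on $|\theta|$ and $|z|$, and apply Gronwall's inequality. This includes bounded-state linear, bilinear, polynomial and neural models of all sizes. The polynomial models alone form a universal class.

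**Theorem 2 (Parametric models and contraction).** Fix a parametric class $\mathcal M$.

- (a) For generic $g$, every member of $\mathcal M$ has error at least $\Delta(g)/4$. If $\mathcal M$ is universal, then generically

$$\frac{\Delta(g)}4\le\inf_{\hat G\in\mathcal M}\|G-\hat G\|_{\mathcal U}\le\Delta(g).$$

- (b) Suppose $Dh(0)\ne0$. The contracting systems and the rigid systems are disjoint open sets with dense union. If $\mathcal M$ is universal, a generic system has arbitrarily accurate models in $\mathcal M$ if and only if it is contracting.

The proof is in Appendix A.

### C. Main Results Part 2: Explicit Floors for Individual Systems

Part 1 uses non-affine perturbations and does not decide whether a given system is separating. We now give a criterion that requires no perturbation.

**Definition 6 (Irreducibility).** Let $f$ be $C^2$ and put $B_0=D_uf(0,0)$. Suppose that $A_0$ has distinct eigenvalues $\lambda_i$, with right and left eigenvectors $r_i$ and $l_i$. For $i\ne j$, put $s=\lambda_i-\lambda_j$. Draw an edge $j\to i$ if $s$ is not an eigenvalue of $A_0$ and the linear functional

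$$\Gamma_{ij}\nu=l_i\Big[f_{xx}(0,0)\big(r_j,(sI-A_0)^{-1}B_0\nu\big)+f_{xu}(0,0)(r_j,\nu)\Big]$$

is nonzero. The system is *irreducible* if $(A_0,B_0)$ is controllable and this directed graph is strongly connected.

This condition is open and dense in the Taylor coefficients. It does not involve $f_{uu}$, so it applies equally to control-affine systems. It asks only that certain couplings be nonzero.

**Theorem 3 (Thresholds, oscillations and expansion).** Let $g\in\mathcal G$ be $C^2$ and let the system be irreducible. In each case below, every model with error less than $\varepsilon_*$ is exact, and $\mathcal E_r(g)\ge\varepsilon_*$ for all $r<n$.

- (a) *Threshold.* Let $x^*$ be reachable. Let $\psi$ be a $C^1$ function near $x^*$ with $\psi(x^*)=0$ and $D\psi(x^*)\ne0$. Suppose that, under a constant input $u^*\ne0$, the output tends to $y_\pm$ from all nearby states with $\pm\psi>0$. Then one may take

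$$\varepsilon_*=\frac{|y_+-y_-|}{2|u^*|}.$$

- (b) *Oscillation.* Suppose that a constant input with $0<|u^*|<1$ has a hyperbolic attracting periodic orbit $\bar x(t)$ of least period $\tau$, whose basin contains a reachable point. Let $\Theta$ be its asymptotic phase. Suppose that the phase response curve $Z(t)=D\Theta(\bar x(t))D_uf(\bar x(t),u^*)$ has no period in $(0,\tau)$. If $\sigma_y^2$ is the variance of the output over one period, one may take

$$\varepsilon_*=\frac{\sigma_y}{\sqrt2\,|u^*|}.$$

- (c) *Expansion.* If $Dh(0)\ne0$ and $\sup_u|D\phi^u(0)|=\infty$, then the system is rigid, and the conclusion holds for some $\varepsilon_*>0$.

The proof is in Appendix B. Neither $n$ nor the size of the couplings $\Gamma_{ij}$ appears in the floors of (a) and (b).

## IV. Example

Fix $n\ge2$, $0<\epsilon<1$ and $k>1$. Let $M$ be diagonal with distinct entries $\mu_i\in[1,1+\epsilon]$. Let $b$ have nonzero entries and satisfy $b^\top M^{-1}b=1$. Consider

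$$\dot x=-Mx+b\big(u_1\tanh ky+u_2\operatorname{sech}ky\big),\qquad y=b^\top x.$$

Any ball about $0$ of radius greater than $|b|$ serves as $X$.

*Step 1: The calibrated lift.* The system has the form (1) with $\varphi(x)=x$, $A=-M$, $B=[\,b\;\;0\,]$, $C=b^\top$ and

$$v(x,u)=\begin{bmatrix}\tanh ky&\operatorname{sech}ky\\-\operatorname{sech}ky&\tanh ky\end{bmatrix}u.$$

The matrix is a rotation. Moreover, $\|G^L\|_{H_\infty}=\sum_ib_i^2/\mu_i=1$, so the zero model has error at most one.

Both Gramians equal $(b_ib_j/(\mu_i+\mu_j))_{ij}$, whose trace is $\frac12$. The Rayleigh quotient at $b$ gives $\nu_1\ge1/(2+2\epsilon)$. Hence $2\sum_{i\ge2}\nu_i\le\epsilon$.

*Step 2: Irreducibility.* The pair $(-M,B_0)$, with $B_0=[\,0\;\;b\,]$, is controllable. Eigenvalue differences lie in $[-\epsilon,\epsilon]$ and so are not eigenvalues. Finally, $\Gamma_{ij}=[\,kb_ib_j\;\;0\,]\ne0$.

*Step 3: The threshold.* Under $u^*=(1,0)$, the dynamics are the gradient descent of

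$$V(x)=\tfrac12x^\top Mx-k^{-1}\log\cosh(kb^\top x).$$

The equilibria are $0$ and $\pm y^*M^{-1}b$, where $y^*>0$ solves $y^*=\tanh ky^*$. The Hessian $M-k\operatorname{sech}^2(ky)\,bb^\top$ shows that $0$ is a hyperbolic saddle with one unstable direction and that the other two equilibria are sinks.

The two unstable branches lie in $\{V<0\}$ and are exchanged by $x\mapsto-x$, so they tend to opposite sinks. A point near $0$ and off the local stable manifold follows the branch on its own side. Theorem 3(a) therefore applies with $x^*=0$ and gives

$$y^*\le\mathcal E_r\le1\qquad(0\le r<n).$$

The system is $\gamma$-separating for all $\gamma<2y^*$, so Lemmas 2 and 3 also give $2y^*\le\Delta\le2$.

**Takeaway.** For $k=3$ we have $y^*>0.99$. The Hankel tail suggests that one state suffices up to error $\epsilon$, yet no continuous model with $n-1$ states is one percent better than the zero model. As $k\to\infty$, $\Delta$ tends to the term $2\|G^L\|_{H_\infty}$ in (2).

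## V. Conclusion

The order-independent term in [1] reflects an obstruction that belongs to the system. For generic systems of Definition 1, the mismatch gain determines the best error of universal parametric classes within a factor of four. Below a quarter of that gain, every model reproduces the full state. The distinction between removable and indispensable states, on which linear reduction rests, disappears at that accuracy.

These results concern open-loop error over unrestricted horizons. They do not exclude good models on a fixed horizon or under stabilizing feedback. Genericity is topological and uses non-affine $C^1$ perturbations, so control-affine systems are covered by Theorem 3 and not by the generic statements. We do not know whether $\Delta/4$ can be replaced by $\Delta/2$, the ratio approached in the example.

## References

[1] B. C. Brown and M. King, "Gramians for a new class of nonlinear control systems using Koopman and a novel generalized SVD," arXiv:2507.04188.

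[2] D. F. Enns, "Model reduction with balanced realizations: An error bound and a frequency weighted generalization," *Proc. IEEE CDC*, 1984.

[3] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control* 39, 1984.

[4] J. M. A. Scherpen, "Balancing for nonlinear systems," *Syst. Control Lett.* 21, 1993.

[5] N. A. Corbin and B. Kramer, "Nonlinear balanced truncation model reduction through scalable Taylor series," arXiv:2604.23044.

[6] B. Besselink, N. van de Wouw, J. M. A. Scherpen and H. Nijmeijer, "Model reduction for nonlinear systems by incremental balanced truncation," *IEEE Trans. Autom. Control* 59, 2014.

[7] Y. Kawano, "Controller reduction for nonlinear systems by generalized differential balancing," arXiv:2111.03209.

[8] M. Redmann, "Model reduction for fully nonlinear stochastic systems," arXiv:2508.02263.

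[9] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.* 32, 1985.

[10] J. Hanson and M. Raginsky, "Universal simulation of stable dynamical systems by recurrent neural nets," *Proc. L4DC*, 2020.

[11] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica* 34, 1998.

[12] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290.

[13] X. Shang, M. Haseli, J. Cortés and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537.

[14] G. Pola, A. Girard and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica* 44, 2008.

[15] H. J. Sussmann, "Existence and uniqueness of minimal realizations of nonlinear systems," *Math. Systems Theory* 10, 1977.

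[16] B. Jakubczyk, "Existence and uniqueness of realizations of nonlinear systems," *SIAM J. Control Optim.* 18, 1980.

[17] A. Nerode, "Linear automaton transformations," *Proc. AMS* 9, 1958.

[18] P. Walters, "On the pseudo orbit tracing property and its relationship to stability," *Lecture Notes in Math.* 668, 1978.

[19] F. Colonius and W. Kliemann, *The Dynamics of Control*, Birkhäuser, 2000.

[20] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.* 60, 1954.

[21] J. Franks, "Necessary conditions for stability of diffeomorphisms," *Trans. AMS* 158, 1971.

[22] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

[23] J. Guckenheimer, "Isochrons and phaseless sets," *J. Math. Biol.* 1, 1975.

## Appendix

### A. Parametric Classes: Proof of Theorem 2

Fix a Lipschitz family with parameters in $\mathbb R^k$, and numbers $0<\varepsilon<\gamma/2$. Extend the input–output maps of the family by continuity to the closure of its parameter set. By compactness, the set $\mathcal A$ of systems that some member approximates with error at most $\varepsilon$ is closed. We show that $\mathcal A\cap\mathcal S_\gamma$ is nowhere dense. Suppose otherwise. Then some $\gamma$-rigid $g$ is an interior point of $\mathcal A$.

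*Step 1: Perturbations that the library does not see.* The library of $g$ uses finitely many input values. Choose $N$ other distinct nonzero values $u^{(1)},\dots,u^{(N)}\in U$. Choose smooth functions $\chi_j$ with $\chi_j(u^{(i)})=\delta_{ij}$ that vanish at $0$ and at all library values. For $\alpha$ in a small cube of $\mathbb R^N$, the input terms

$$g_\alpha=g+\sum_j\alpha_j\chi_j(u)\mathbf e_1$$

lie in $\mathcal A$. Choose for each a parameter $\theta_\alpha$ with error at most $\varepsilon$.

*Step 2: Amplifying a difference.* Let $s=|\alpha-\alpha'|_\infty=|\alpha_j-\alpha'_j|\in(0,1)$. Apply $u^{(j)}$ to both systems for a short time $\tau$ that depends only on the Lipschitz constant of $f$. Their states then differ by at least $\tau s/2$.

Under library inputs, both systems evolve as $g$ does. By (R1), their distance reaches $\delta$ by a time $T_1=O(1+\log(1/s))$. Then apply (R2) $\lceil(1+\gamma^2T_1)/c\rceil$ times. The complete input satisfies

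$$\|y_\alpha-y_{\alpha'}\|^2\ge\gamma^2\|u\|^2+1,\qquad T\le L(1+\log(1/s)),$$

with $L$ independent of $N$.

Let $D$ be the $L^2$ distance between the two model outputs. The triangle and Cauchy–Schwarz inequalities give

$$\gamma^2\|u\|^2+1\le(2\varepsilon\|u\|+D)^2\le(\gamma^2\|u\|^2+1)\Big(\frac{4\varepsilon^2}{\gamma^2}+D^2\Big).$$

Thus $D^2\ge1-4\varepsilon^2/\gamma^2>0$. Definition 5 now yields $|\theta_\alpha-\theta_{\alpha'}|\ge c's^{m}$, with $c',m>0$ independent of $N$.

*Step 3: Counting.* A grid of mesh $s$ in the cube has on the order of $s^{-N}$ points. A bounded subset of $\mathbb R^k$ contains only $O(s^{-mk})$ points that are $c's^m$ apart. Taking $N>mk$ and letting $s\to0$ gives a contradiction.

*Step 4: Conclusion.* From the generic set of Theorem 1, remove these nowhere dense sets for all families in $\mathcal M$ and all rational $\varepsilon,\gamma$. Suppose that a remaining $g$ has a model in $\mathcal M$ with error below $\Delta(g)/4$. Choose rationals with

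$$\text{error}\le\varepsilon<\gamma/2<\Delta(g)/4.$$

Then $g\in\mathcal A\cap\mathcal S_\gamma$, a contradiction. The upper bound in (a) is Lemma 2(b).

For (b), openness follows from Lemmas 2(d) and 4, and density from Proposition 1(b). We have $\Delta=0$ on contracting systems and $\Delta>0$ on rigid ones. This proves disjointness and, with (a), the equivalence. ∎

### B. Irreducible Systems: Proof of Theorem 3

Since $(A_0,B_0)$ is controllable, there are $n$ bounded controls on $[0,1]$ whose linearized endpoints form a basis. Apply the inverse function theorem to their small linear combinations. It shows that the system is accessible, and that any two points near $0$ are joined in unit time by a small input. In particular, every point of $X$ can be steered exactly to $0$.

A *loop* is an input with $\phi^u(0)=0$, and its *monodromy* is $D\phi^u(0)$. Monodromies form a semigroup containing every $e^{A_0t}$ with $t\ge0$.

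**Lemma 8 (No invariant subspace).** For an irreducible system, the only subspaces invariant under all monodromies are $\{0\}$ and $\mathbb R^n$.

*Proof.* Such a subspace is invariant under $A_0$, so its complexification is spanned by some of the $r_j$. By strong connectivity, it suffices to find, for each edge $j\to i$, a monodromy $P$ with $l_iPr_j\ne0$.

Put $s=\lambda_i-\lambda_j$, and write $\hat\omega(s)=\int_0^1e^{-st}\omega(t)\,dt$. Choose a real smooth function $\omega$ supported in $(0,1)$ with $\hat\omega(s)\ne0$, and a real vector $\nu_0$ with $\Gamma_{ij}\nu_0\ne0$. Let $\chi$ be the characteristic polynomial of $A_0$, and set $\nu=\nu_0\,\chi(d/dt)\omega$.

Let $\dot\zeta=A_0\zeta+B_0\nu$ with $\zeta(0)=0$. Integration by parts and the Cayley–Hamilton theorem give $\zeta(1)=0$. Hence

$$\hat\zeta(s)=(sI-A_0)^{-1}B_0\hat\nu(s),\qquad\hat\nu(s)=\chi(s)\hat\omega(s)\nu_0.$$

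The implicit function theorem gives loops $\epsilon\nu+o(\epsilon)$. Along them,

$$D_xf=A_0+\epsilon\big[f_{xx}(0,0)(\cdot,\zeta)+f_{xu}(0,0)(\cdot,\nu)\big]+o(\epsilon).$$

By variation of constants, their monodromies satisfy

$$l_iP_\epsilon r_j=\epsilon e^{\lambda_i}\chi(s)\hat\omega(s)\,\Gamma_{ij}\nu_0+o(\epsilon).$$

This is nonzero for small $\epsilon\ne0$. ∎

**Lemma 9 (Straddling a hypersurface).** Let the system be irreducible and let $x^*$ be reachable. Let $\psi$ be $C^1$ near $x^*$, with $\psi(x^*)=0$ and $D\psi(x^*)\ne0$. Any two distinct points of $X$ can be steered by a common input to points arbitrarily near $x^*$ at which $\psi$ has strictly opposite signs.

*Proof.* Let $u^0$ consist of one time unit of zero input followed by an input taking $0$ to $x^*$. Put $\Psi=\psi\circ\phi^{u^0}$, so that $D\Psi(0)\ne0$.

The vectors annihilated by $D\Psi(0)P$ for all monodromies $P$ form a proper invariant subspace. By Lemma 8, it is zero. There are therefore loops $u^1,\dots,u^n$ for which $x\mapsto(\Psi(\phi^{u^i}(x)))_i$ is a local diffeomorphism at $0$.

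Steer the first point to $0$, and wait until the second is at a point $q\ne0$ close to $0$. For some $i$, we have $\Psi(\phi^{u^i}(q))\ne0$. Applying $u^i$ and then $u^0$ brings both points near $x^*$, with $\psi$ zero at the first and nonzero at the second.

Now replace the initial unit of $u^0$ by a small input. By local controllability, this can give $\psi$ either sign at the first point. By continuity, it preserves the sign at the second. ∎

*Proof of Theorem 3.* By Lemma 3, it suffices in each case to prove $\gamma$-separation for all $\gamma<2\varepsilon_*$.

*(a) Threshold.* Apply Lemma 9 and then hold $u^*$. The output difference tends in norm to $|y_+-y_-|$, so the surplus diverges whenever $\gamma|u^*|<|y_+-y_-|$.

*(b) Oscillation.* The asymptotic phase $\Theta$ is a $C^1$ map from the basin to $\mathbb R/\tau\mathbb Z$, with $\Theta(\bar x(t))=t$ and $D\Theta\,f(\cdot,u^*)=1$ [23]. Apply Lemma 9 to a local branch of $\Theta-\Theta(x^*)$ at a reachable point $x^*$ of the basin. It moves any pair into the basin with a phase lag in $(0,\tau)$. We show that this lag can be changed into any other lag in $(0,\tau)$.

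Fix $s\in(0,\tau)$. Starting from $(\bar x(0),\bar x(s))$, apply the input

$$u^*+\alpha\,(Z(t+s)-Z(t))^\top$$

for one period. It is admissible for small $|\alpha|$. The lag changes by

$$\alpha\int_0^\tau|Z(t+s)-Z(t)|^2dt+o(\alpha),$$

and the integral is positive by hypothesis. For a small $\alpha_0>0$, the final lags at $\alpha=\pm\alpha_0$ thus lie strictly on opposite sides of a closed interval around $s$. The same holds for all initial pairs near $(\bar x(0),\bar x(s))$.

Every pair in the basin with lag close to $s$ enters that neighborhood under $u^*$. By the intermediate value theorem, any lag near $s$ can be changed into any other lag near $s$. The claim follows because $(0,\tau)$ is connected.

At lag $s$, holding $u^*$ produces the asymptotic mean squared output difference

$$\frac1\tau\int_0^\tau|h(\bar x(t+s))-h(\bar x(t))|^2dt.$$

Its average over $s$ is $2\sigma_y^2$, so it is at least $2\sigma_y^2$ for some $s\in(0,\tau)$. At that lag, the surplus diverges whenever $\gamma|u^*|<\sqrt2\,\sigma_y$.

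*(c) Expansion.* The vectors $\xi$ with $\sup_u|D\phi^u(0)\xi|<\infty$ form a proper subspace invariant under all monodromies. By Lemma 8, it is zero. Since every point can be steered to $0$, condition (E) holds. Lemma 9, with $x^*=0$ and $\psi$ a component of $h$ having nonzero derivative there, shows that any two distinct states have different outputs under some input. Lemma 4 gives rigidity. ∎
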